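\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Degree Threshold for Semidefinite Approximation\\ of Nearly Euclidean Convex Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unit ball of an sos-convex form of fixed degree has a semidefinite representation of polynomial size. We determine the degrees $d$ for which this remains true, up to an arbitrarily small error, for the convex forms in $n$ variables that are uniformly close to $|x|^d$ on the sphere. It is true if and only if $d=2$ or $d=4$.

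On the positive side, every quartic form within $1/9$ of $|x|^4$ on the sphere has a unit ball that is approximated within a factor $1+\eps$ by a semidefinite program of size $(2n+3)/\eps$. This class contains forms that are not sums of squares. On the negative side, for every even $d\ge6$, a small Gaussian perturbation of $|x|^d$ is with overwhelming probability a convex form whose unit ball cannot be approximated within a certain constant factor by any semidefinite program of size $\exp(n^\gamma)$, where $\gamma<1/4$ is arbitrary. Thus, from degree six on, the gap between convexity and sos-convexity cannot be closed at polynomial cost by raising the degree or by adding variables.
\end{abstract}

\section{Introduction}

\subsection{Convexity and sos-convexity}

A polynomial is \emph{sos-convex} if its Hessian factors as $V(x)^TV(x)$ with $V$ a polynomial matrix. Ahmadi and Parrilo~\cite{AP} showed that this holds exactly when
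\begin{equation}\label{eq:breg}
g_\nabla(x,y)=p(y)-p(x)-\nabla p(x)^T(y-x)
\end{equation}
is a sum of squares (sos). They also determined the dimensions and degrees in which every convex polynomial is sos-convex, and found the same list that Hilbert had found for nonnegative polynomials. In three or more variables, the list contains only the quadratics.

The gap is present even among very well conditioned forms. Blekherman~\cite{Blek} observed that all forms uniformly close to $|x|^d$ on the sphere are convex, and proved by a volume argument that for $d\ge4$ and large $n$ some of them are not sos, and hence not sos-convex. Saunderson~\cite{Saund} later gave an explicit convex quartic that is not sos. In the other direction, El Khadir~\cite{ElK} proved that convex quaternary quartics are sos.

\subsection{The size of semidefinite representations}

Helton and Nie~\cite{HN} introduced sos-convexity in order to describe convex sets by semidefinite programs (SDPs). If $p$ is sos-convex of degree $d$, then $\{p\le1\}$ is the projection of the feasible set of an SDP of size $\binom{n+d/2}{n}+1$; see also~\cite{Las}. For optimization, the main question about the gap is whether it affects this conclusion. A convex form that is not sos-convex could still have a small semidefinite description of another kind, or be close to an sos-convex form of moderately higher degree. The general approximation theorem of Ahmadi, de Klerk and Hall~\cite{AdKH} does not settle this, since it uses degree proportional to $n$ for constant accuracy.

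The known limitations of SDPs concern sets of a different nature. Scheiderer~\cite{Sch} found convex semialgebraic sets with no semidefinite representation. Lee, Raghavendra and Steurer~\cite{LRS} proved superpolynomial lower bounds for the cut polytope and for constraint satisfaction problems. Exponential or nearly exponential bounds for combinatorial problems, including perfect matching, were obtained recently in~\cite{OAI,KL,BI}. We know of no published superpolynomial bound for the sublevel set of one convex polynomial of fixed degree.

\subsection{Contributions and organization of the paper}

We answer the question in every degree for the nearly Euclidean forms considered by Blekherman. Approximations of polynomial size and arbitrary fixed accuracy exist if and only if $d\le4$ (Theorem~\ref{thm:main}). For quartics we construct them with size linear in $n$, without any sos certificate (Theorem~\ref{thm:quartic}). For each even $d\ge6$ we show that a random form requires size $\exp(n^\gamma)$ for every $\gamma<1/4$ (Theorem~\ref{thm:sextic}). It follows that an sos-convex approximation of such a form has degree at least $n^\gamma$ (Corollary~\ref{cor:sos}). The lower bound settles the question for the whole cone of convex forms when $d\ge6$. For convex quartics far from $|x|^4$, our construction applies under an additional condition, and we do not settle the general case.

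Section~\ref{sec:prelim} collects background. Section~\ref{sec:lift} converts small semidefinite representations into sums of squares of low degree. Section~\ref{sec:plant} constructs a distribution under which a random form takes independent values at two nearby points, although tests of low degree at either point cannot detect this. The main theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:concl} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on nearly Euclidean forms}

We write $|x|$ for the Euclidean norm. For a form $q$ of degree $d$, let $\hat q$ be the symmetric $d$-linear form with $\hat q(x,\dots,x)=q(x)$. Banach's theorem~\cite{Ban} states that
\begin{equation}\label{eq:banach}
|\hat q(x_1,\dots,x_d)|\le |x_1|\cdots|x_d|\,\max_{|x|=1}|q(x)|.
\end{equation}
For even $d$ and $0<\eta<1$, let $E_{n,d}(\eta)$ be the set of forms $p$ of degree $d$ in $n$ variables with $|p(x)-1|\le\eta$ whenever $|x|=1$. The Hessian of $|x|^d$ is at least $dI$ on the sphere. By~\eqref{eq:banach}, every form in $E_{n,d}(\eta)$ is therefore convex if $\eta\le1/(d-1)$. A convex positive definite form $p$ defines a norm $p^{1/d}$, with unit ball $B_p=\{p\le1\}$.

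\subsection{Connection to semidefinite lifts and psd rank}

\begin{definition}
A set $S\subseteq\R^n$ has a \emph{lift of size $r$} if
\[
S=\{x:\ (x,X)\in\mathcal L\text{ for some }X\succeq0\},
\]
where $X$ ranges over symmetric $r\times r$ matrices and $\mathcal L$ is an affine subspace. For a convex positive definite form $p$, we let $\xc_\eps(p)$ be the least size of a lift of a set $S$ with $B_p\subseteq S\subseteq(1+\eps)B_p$.
\end{definition}

Affine images and preimages do not increase the size, and sizes add under intersection. A function $M(x,y)$ has \emph{psd rank} at most $r$ if $M(x,y)=\tr P(x)Q(y)$ for positive semidefinite (psd) $r\times r$ matrices $P(x)$ and $Q(y)$. Psd rank is subadditive. The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{lemma}\label{lem:dual}
Suppose that $S\ne\emptyset$ has a lift of size $r$, and let $S^*$ be the set of affine functions that are nonnegative on $S$. Then $S^*$ has a lift of size $r+1$, and the function $(f,x)\mapsto f(x)$ on $S^*\times S$ has psd rank at most $r+1$.
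\end{lemma}

\begin{proof}
Restrict $X$ to the range of a feasible matrix of maximal rank. Then $\mathcal L$ contains a point with $X\succ0$. By strong duality, $f\in S^*$ if and only if there are $Q\succeq0$ and $c\ge0$ such that $f(x)=\tr QX+c$ for all $(x,X)\in\mathcal L$. This identity is a linear condition on $(f,Q,c)$, and it gives both claims.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $p$ be a convex positive definite form of degree $d\ge4$. Then
\[
g_\nabla(z,z')+\big((1+\eps)^d-1\big)p(z')
\]
has psd rank at most $\xc_\eps(p)+d$ on $\R^n\times\R^n$.
\end{lemma}

\begin{proof}
Put $N=p^{1/d}$, and let $S$ attain $r=\xc_\eps(p)$. For nonzero $z,z'$, we have $z'/N(z')\in S$, and $\nabla N(z)^Ts\le1+\eps$ for all $s\in S$. Write $a=N(z)$ and $b=(1+\eps)N(z')$. Lemma~\ref{lem:dual}, after rescaling rows and columns, shows that $da^{d-1}b-\nabla p(z)^Tz'$ has psd rank at most $r+1$. The polynomial $b^d+(d-1)a^d-da^{d-1}b$ is nonnegative, so for each $a$ it is a sum of squares of polynomials in $b$ of degree at most $d/2$. It therefore has psd rank at most $d/2+1$. By Euler's identity, the sum of these two functions is the function in the statement.
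\end{proof}

We also need to rescale a factorization, as in~\cite{BDP}.

\begin{lemma}\label{lem:scale}
Let $\mathcal X\subset\R^\ell$ be compact. Let $M\le b$ be a continuous function on $\mathcal X\times\mathcal X$ of psd rank at most $r$. Then the factors can be chosen Borel measurable, with $\tr P\le b$ and $\tr Q\le r$.
\end{lemma}

\begin{proof}
We may assume $M\ne0$. Compress all factors to the span of the ranges of the $P(x)$. A finite sum of the $P(x)$ is now positive definite, so the $Q(y)$ are bounded. Compress again to the span of the ranges of the $Q(y)$. Choose $\bar Q\succ0$ of maximal determinant in the closed convex hull of the $Q(y)$, and apply a congruence to make $\bar Q=I$. First order optimality gives $\tr Q(y)\le r$, and $\tr P(x)=\tr P(x)\bar Q\le b$. By continuity of $M$, the factorization persists on the closures of the graphs of $P$ and $Q$. These closures are compact, so they have Borel selections.
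\end{proof}

\subsection{Background on Gaussian space}

The symbols $\E$ and $\|\cdot\|_q$ refer to the standard Gaussian measure unless another measure is indicated. For matrix-valued functions, $\|\cdot\|_q$ is the $L^q$ norm of the Frobenius norm. We write $h_\alpha$ for the orthonormal Hermite polynomials. The noise operator
\[
T_tf(x)=\E_g\, f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big)
\]
is a contraction on every $L^q$, and $T_th_\alpha=e^{-t|\alpha|}h_\alpha$. We use three standard facts (see, e.g.,~\cite{Led} for the Gaussian inequalities).

First, $\|f\|_4\le3^{D/2}\|f\|_2$ for polynomials of degree $D$. Second, if $\mathcal E_s$ is the closed $s$-neighborhood of a set $\mathcal E$, then
\begin{equation}\label{eq:conc}
\Pr(\mathcal E)\,\big(1-\Pr(\mathcal E_s)\big)\le e^{-s^2/4}.
\end{equation}
Third, for $Z\in(\R^n)^{\otimes d}$ let $\|Z\|_{\rm inj}$ be the maximum of $\ip{Z}{x_1\otimes\dots\otimes x_d}$ over unit vectors $x_i$. For standard Gaussian $Z$, a net argument shows that each moment of $n^{-1/2}\|Z\|_{\rm inj}$ is bounded in $n$, and that for some constant $C_d\ge1$,
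\begin{equation}\label{eq:inj}
\Pr\big(\|Z\|_{\rm inj}>C_d\sqrt n\big)\le e^{-n}.
\end{equation}

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:approx}
For every $t>0$ there is $\beta>0$ with the following property. In any dimension, for every $f\in L^8$ and integer $D\ge1$, there is a polynomial $q$ of degree less than $D$ with $\|T_tf-q\|_8\le e^{-\beta D}\|f\|_8$.
\end{lemma}

\section{From small psd rank to sums of squares}\label{sec:lift}

The idea of replacing psd factors by squares of low degree is due to~\cite{LRS}; see~\cite{OAI,KL,BI} for recent lower bounds of exponential strength. We need a version in which the noise is arbitrarily weak, and we give a self-contained proof.

\begin{lemma}\label{lem:smooth}
Fix $0<t\le1$. Let $L,m\ge2$ be integers, and let $Q$ be a measurable function from $\R^L$ to the psd $r\times r$ matrices, with $r\le e^m$ and $\tr Q\le e^m$. Then there is a polynomial matrix $V$ of degree $O_t(m^2\log(Lm))$ such that
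\[
\|T_tQ-VV^T\|_4\le e^{-m}.
\]
\end{lemma}

\begin{proof}
After scaling, we may assume $\tr Q\le1$ and aim for error $e^{-2m}$. Put $J=20m$ and $s=t/(2J)$. Define
\[
Q_0=Q,\qquad A_i=T_s\big(Q_i^{1/2}\big),\qquad Q_{i+1}=T_sQ_i-A_i^2 .
\]
Let $S,S'$ be the values of $Q_i^{1/2}$ at two independent noisy copies of $x$. Then $Q_{i+1}(x)=\frac12\E(S-S')^2$. In particular each $Q_i$ is psd, with trace at most one. Since $-S'\preceq S-S'\preceq S$, monotonicity of eigenvalues gives $\tr(S-S')^4\le\tr S^4+\tr S'^4$. Hence
\[
\tr Q_{i+1}(x)^2\le\tfrac14\E\tr(S-S')^4\le\tfrac12\,T_s(\tr Q_i^2)(x).
\]
It follows that $\|Q_J\|_4\le2^{-J/4}\le e^{-2m}/3$. Unwinding the recursion, we get
\begin{equation}\label{eq:unwind}
T_tQ=T_{t/2}Q_J+\sum_{i=0}^{J-1}T_{t-(i+1)s}(A_i^2).
\end{equation}

Consider one term $T_u(A^2)$ of the sum, and note that $u\ge t/2$. Put $\sigma=\sqrt{1-e^{-2u}}$ and expand in the noise variable:
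\[
A(e^{-u}x+\sigma g)=\sum_\alpha A_\alpha(x)h_\alpha(g),\qquad T_u(A^2)=\sum_\alpha A_\alpha^2 .
\]
For an integer $j$, the Hermite components of $A$ of degree at most $j$ contribute only to terms with $|\alpha|\le j$. The remaining components have total squared norm at most $e^{-2sj}$. Thus the psd function $\sum_{|\alpha|>j}A_\alpha^2$ has mean trace at most $e^{-2sj}$. Its trace is at most one everywhere, so its $L^4$ norm is at most $e^{-sj/2}$. We choose $j=O_t(m^2)$ such that $Je^{-sj/2}\le e^{-2m}/3$, and discard these terms.

For $|\alpha|\le j$, Gaussian integration by parts gives
\[
A_\alpha=\frac{\sigma^{|\alpha|}}{\sqrt{\alpha!}}\,T_u(\partial^\alpha A),
\qquad
\frac{|\partial^\alpha T_sf|}{\sqrt{\alpha!}}\le(e^{2s}-1)^{-|\alpha|/2}\sup|f| .
\]
So every entry of $A_\alpha$ is $T_{t/2}$ applied to a function bounded by $(2s)^{-j/2}$. By Lemma~\ref{lem:approx}, there is a polynomial matrix $V_\alpha$ of degree less than $D$ with
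\[
\|A_\alpha-V_\alpha\|_8\le\theta:=r^2(2s)^{-j/2}e^{-\beta D}.
\]
The Frobenius norm of $A_\alpha$ is at most one, so $\|A_\alpha^2-V_\alpha V_\alpha^T\|_4\le3\theta$ if $\theta\le1$. At most $J(L+1)^j$ such terms occur in~\eqref{eq:unwind}. Some $D=O_t(m^2\log(Lm))$ makes their total error at most $e^{-2m}/3$. We obtain $V$ by placing all the $V_\alpha$ side by side.
\end{proof}

We now consider functions $M(Z,x,y)$, where $Z\in\R^L$ describes a random instance and $x,y\in\R^\ell$. In the rest of this section, $\ell\to\infty$ along a sequence and $L=\ell^{O(1)}$. Norms are always taken with $Z,x,y$ independent and standard Gaussian.

\begin{definition}\label{def:tame}
A sequence of probability measures $\nu$ on $\R^L\times\R^\ell\times\R^\ell$, with finite moments, is \emph{tame} if there are constants $c,C>0$ such that
\[
|\E_\nu F(Z,x)g(y)|\le C\|F\|_2\|g\|_2,\qquad |\E_\nu F(Z,y)g(x)|\le C\|F\|_2\|g\|_2
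\]
for all polynomials $F$ and $g$ such that $F$ has degree at most $c\ell$ in $Z$.
\end{definition}

A tame measure may be concentrated on highly atypical instances. The next theorem says that a small factorization for typical instances nevertheless constrains it. This use of a planted distribution is in the spirit of pseudo-calibration~\cite{BHK,HKP}.

\begin{theorem}\label{thm:lift}
Let $\nu$ be tame and $0<\gamma<1/4$. Let $M(Z,x,y)$ be polynomials of bounded degree with coefficients bounded by $\ell^{O(1)}$. Suppose that $M(Z,\cdot,\cdot)$ has psd rank at most $\exp(\ell^\gamma)$ with probability $1-e^{-\Omega(\ell)}$ over standard Gaussian $Z$. Then for every fixed $0<t\le1$,
\[
\E_\nu\,T_tM\ge-o(1),
\]
where $T_t$ acts on all of $Z,x,y$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:smooth} first in $x$ and $y$, and then in $Z$. Superscripts on $T_t$ indicate the variables on which it acts. Put $m=\lceil\ell^\gamma\rceil$, and assume throughout that $\ell$ is large.

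\textbf{Step 1: an sos identity for each typical $Z$.} Fix $Z$ satisfying the rank bound and $|Z|^2\le4(L+\ell)$. Let $\mathcal X=\{x:|x|^2\le4\ell\}$. By Lemma~\ref{lem:scale}, $M=\tr P(x)Q(y)$ on $\mathcal X\times\mathcal X$, with traces at most $e^m$. Extend $P$ and $Q$ by zero. The complement of $\mathcal X$ has measure $e^{-\Omega(\ell)}$, so $\|M-\tr PQ\|_4\le e^{-\Omega(\ell)}$.

Apply Lemma~\ref{lem:smooth} to $P$ and to $Q$, with $20m$ in place of $m$. We get polynomial matrices $V(x)$ and $V'(y)$ of degree at most $\Delta$, where $\Delta=\Theta(m^2\log\ell)$. The polynomial
\[
R(x,y)=T_t^{x,y}M-\|V(x)^TV'(y)\|_F^2
\]
then satisfies $\|R\|_4\le e^{-18m}$.

The polynomials $R(\cdot,y)$ span a space of dimension at most $e^{2m}+\ell^{O(1)}\le e^{3m}$. Take an Auerbach basis of this space for the $L^4$ norm, that is, a basis of unit vectors whose coordinate functionals have norm one. It gives
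\[
R=\sum_ia_i(x)b_i(y),\qquad \|a_i\|_4=1,\qquad \|b_i\|_4\le\|R\|_4,
\]
with at most $e^{3m}$ terms and with $a_i,b_i$ of degree at most $2\Delta$. Rescale so that both norms are at most $e^{-9m}$. Put $\psi=\frac12\sum a_i^2$ and $\psi'=\frac12\sum b_i^2$. Then $\|\psi\|_2,\|\psi'\|_2\le e^{-m}$, and
\[
T_t^{x,y}M+\psi(x)+\psi'(y)=\|V^TV'\|_F^2+\tfrac12\sum_i\big(a_i(x)+b_i(y)\big)^2 .
\]
Let $h$ be the vector of all Hermite polynomials in $(x,y)$ of degree at most $2\Delta$. Its length is $\ell^{O(\Delta)}$. The right side above equals $h^TGh$ for some $G\succeq0$. Taking expectations shows that $\tr G\le\ell^{O(1)}$.

\textbf{Step 2: making the identity polynomial in $Z$.} The tuples $(Z,G,\psi,\psi')$ that satisfy this Gram identity and the stated bounds on norms and degrees form a compact set. Its projection $\mathcal G$ to the $Z$ coordinate has measure $1-e^{-\Omega(\ell)}$. Make a Borel selection over $\mathcal G$, and set $G,\psi,\psi'$ to zero elsewhere. Then
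\begin{equation}\label{eq:gram}
h^TG(Z)h=\mathbf 1_{\mathcal G}(Z)\,T_t^{x,y}M+\psi(Z,x)+\psi'(Z,y).
\end{equation}
Apply Lemma~\ref{lem:smooth} to $G$ with parameter $m'=\lceil C'\Delta\log\ell\rceil$, where $C'$ is a large constant. We get a polynomial matrix $W(Z)$ of degree at most $D$ with $\|T^Z_tG-WW^T\|_2\le e^{-m'}$, where
\[
D=\Theta(m^4\log^5\ell)=o(\ell).
\]
Let $\Pi$ be the orthogonal projection onto degree at most $2D$ in $Z$, and put $H=\Pi T_t^ZG-WW^T$. Then $\|H\|_2\le e^{-m'}$. Applying $\Pi T_t^Z$ to~\eqref{eq:gram} gives the polynomial identity
\begin{equation}\label{eq:final}
T_tM=|W^Th|^2+h^THh+\Pi T_t(\mathbf 1_{\mathcal G^c}M)-\Pi T^Z_t\psi-\Pi T^Z_t\psi' .
\end{equation}

\textbf{Step 3: taking expectations under $\nu$.} The first term on the right of~\eqref{eq:final} is nonnegative. By tameness with $g=1$, the last two terms have expectation $O(e^{-m})$.

For the other two terms, let $F(Z,x,y)$ be a polynomial of degree at most $2D$ in $Z$ and at most $j$ in $y$. Expanding in Hermite polynomials of $y$ and using tameness gives $|\E_\nu F|\le C(\ell+1)^j\|F\|_2$. The third term has bounded degree in $y$ and norm $e^{-\Omega(\ell)}$, so its expectation is $o(1)$. Finally, $|h^THh|\le\|H\|_F|h|^2$, and $|h|^2$ has $L^2$ norm $\ell^{O(\Delta)}$. So the second term has expectation at most $\ell^{O(\Delta)}e^{-m'}$ in absolute value. This is $o(1)$ if $C'$ is large enough.
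\end{proof}

\section{A construction of nearby points with independent values}\label{sec:plant}

Fix an integer $k\ge5$ and $0<\rho<1$. Suppose that the coordinates of $Z$ consist of $\ell$ tensors $Z_1,\dots,Z_\ell\in(\R^\ell)^{\otimes k}$, possibly together with further coordinates. Define a polynomial map $\varphi:\R^\ell\to\R^\ell$ by
\begin{equation}\label{eq:phi}
\varphi_i(w)=\ell^{-1/2}\ip{Z_i}{w^{\otimes k}} .
\end{equation}
For typical Gaussian $Z$, this map has a bounded Lipschitz constant on the unit ball. We construct a tame measure under which it takes nearly orthogonal values at two points with correlation $\rho$, however close $\rho$ is to one.

For linearly independent $x,y\in\R^\ell$, identify the symmetric tensors of order $k$ over their span with the binary forms of degree $k$ in the symbols $x,y$. Let $J_x$ and $J_y$ be the three-dimensional subspaces of multiples of $x^{k-2}$ and of $y^{k-2}$. The orthogonal projection of $Z_i$ onto $J_x$ records the derivatives of $\varphi_i$ of order at most two at $x$, along the plane. Since $2(k-2)>k$,
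\begin{equation}\label{eq:jets}
J_x\cap J_y=\{0\}.
\end{equation}
The orthogonal projections of a tensor onto $J_x$, $J_y$ and $(J_x+J_y)^\perp$ can therefore be prescribed arbitrarily, and they determine the tensor.

We define $\nu$ as follows. Let $x,y$ be jointly Gaussian standard vectors with $\E xy^T=\rho I$. If the cosine of their angle lies in $[\rho/2,(1+\rho)/2]$, draw the $Z_i$ independently, each having \emph{independent} standard Gaussian projections onto these three subspaces. Otherwise let the $Z_i$ be independent standard Gaussian tensors. All further coordinates of $Z$ are independent standard Gaussians.

Given $x$ and $y$, each $Z_i$ is a centered Gaussian with covariance $I+\Gamma$, where $\Gamma$ is supported on $J_x+J_y$. The norm of $\Gamma$ is bounded by a constant depending on $k$ and $\rho$, because the angle is confined to a compact subinterval of $(0,\pi)$ whenever $\Gamma\ne0$.

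\begin{lemma}\label{lem:tame}
The measures $\nu$ are tame.
\end{lemma}

\begin{proof}
The calculation follows the low-degree analysis of spiked covariance models in~\cite{BKW}. Constants may depend on $k$ and $\rho$. By symmetry it suffices to prove the first inequality of Definition~\ref{def:tame}.

Fix $x\neq0$, and put $\lambda_\alpha(y)=\E_\nu[h_\alpha(Z)\mid x,y]$. Let $y,y'$ be conditionally independent given $x$, with associated matrices $\Gamma,\Gamma'$. The generating function of the Hermite polynomials shows that $\lambda_\alpha=0$ for odd $|\alpha|$, and that otherwise $\lambda_\alpha$ is a homogeneous polynomial of degree $|\alpha|/2$ in $\Gamma$. Moreover,
\begin{equation}\label{eq:det}
K_j:=\sum_{|\alpha|=2j}\lambda_\alpha(y)\lambda_\alpha(y')
=[\zeta^j]\,\det(I-\zeta\Gamma\Gamma')^{-\ell/2}.
\end{equation}
Indeed, for small $\Gamma$ and $\Gamma'$ the inner product of the two likelihood ratios is the Gaussian integral $\det(I-\Gamma\Gamma')^{-\ell/2}$. Comparing homogeneous parts gives~\eqref{eq:det} as a polynomial identity in $\Gamma$ and $\Gamma'$.

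Let $u$ be the unit vector along the component of $y$ orthogonal to $x$. For $0\le a\le k$, let $e_a$ be the symmetrization of $x^{\otimes(k-a)}\otimes u^{\otimes a}$, normalized to unit length. These tensors are orthonormal, and $e_0,e_1,e_2$ span $J_x$. Let $\Gamma_0$ be the matrix of $\Gamma$ in this basis. The projection of $Z_i$ onto $J_x$ is standard, so
\[
(\Gamma_0)_{ab}=0\qquad\text{if }a,b\le2 .
\]
Define $u'$, $e_a'$ and $\Gamma_0'$ in the same way from $y'$, and put $q=\ip{u}{u'}$. The matrix of inner products $\ip{e_a}{e_b'}$ is $\Lambda=\operatorname{diag}(1,q,\dots,q^k)$. The nonzero eigenvalues of $\Gamma\Gamma'$ are thus those of
\[
(\Lambda^{1/2}\Gamma_0\Lambda^{1/2})(\Lambda^{1/2}\Gamma'_0\Lambda^{1/2}),
\]
where the square root may be complex. Each factor has norm $O(|q|^{3/2})$. There are at most six nonzero eigenvalues, and each has modulus at most $C|q|^3$. Hence, for $1\le j\le\ell$,
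\[
|K_j|\le\binom{3\ell+j-1}{j}(C|q|^3)^j\le\big(C_1\ell|q|^3/j\big)^j .
\]
The vectors $u,u'$ are independent and uniform on the unit sphere of $x^\perp$, so $\E q^{6j}\le(6j/(\ell-1))^{3j}$. Therefore $(\E K_j^2)^{1/2}\le(C_2\sqrt{j/\ell})^j$. If $c>0$ is small, the sum $K=\sum_{2j\le c\ell}K_j$ satisfies $(\E K^2)^{1/2}\le2$.

Now write $F(Z,x)=\sum_{|\alpha|\le c\ell}F_\alpha(x)h_\alpha(Z)$. Two applications of the Cauchy--Schwarz inequality give
\[
\big(\E_\nu[Fg\mid x]\big)^2\le\Big(\sum_\alpha F_\alpha(x)^2\Big)\,\E\big[g(y)g(y')K\mid x\big]
\le2\Big(\sum_\alpha F_\alpha(x)^2\Big)\,\E_\nu[g^2\mid x].
\]
Both $x$ and $y$ are standard Gaussian under $\nu$. Taking square roots and averaging over $x$ yields $|\E_\nu Fg|\le\sqrt2\,\|F\|_2\|g\|_2$.
\end{proof}

\section{Characterization of the degrees that admit small lifts}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
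Let $d\ge2$ be even and $0<\eta\le\min\{1/9,\,1/(d-1)\}$. The quantity
\[
\sup\{\xc_\eps(p):\ p\in E_{n,d}(\eta)\}
\]
is polynomially bounded in $n$ for every fixed $\eps>0$ if and only if $d=2$ or $d=4$.
\end{theorem}

Both directions follow from more precise statements. For a quartic form $p$, let $\ip{\cdot}{\cdot}_p$ be the symmetric bilinear form on symmetric matrices determined by $\ip{xx^T}{yy^T}_p=\hat p(x,x,y,y)$. It is indefinite in general. Consider the condition
\begin{equation}\label{eq:H}
\ip{A}{A}_p\ge0\quad\text{for every symmetric $A$ with at most one negative eigenvalue.}
\end{equation}
It is invariant under linear changes of variables. It implies convexity, since $A=xy^T+yx^T$ gives $\ip{A}{A}_p=4\hat p(x,x,y,y)$.

\begin{theorem}\label{thm:quartic}
Let $n\ge2$ and $0<\eps\le1$.

\textbf{(a)} Every positive definite quartic form satisfying~\eqref{eq:H} has $\xc_\eps(p)=O(n\log n/\eps)$.

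\textbf{(b)} Every $p\in E_{n,4}(1/9)$ satisfies~\eqref{eq:H} and has $\xc_\eps(p)\le(2n+3)/\eps$.
\end{theorem}

\begin{theorem}\label{thm:sextic}
Let $d\ge6$ be even and $0<\tau\le1/((d-1)C_d)$, with $C_d$ as in~\eqref{eq:inj}. For a standard Gaussian tensor $Z\in(\R^n)^{\otimes d}$, put
\[
p_Z(z)=|z|^d+\frac{\tau}{\sqrt n}\ip{Z}{z^{\otimes d}} .
\]
There is $\eps=\eps(d,\tau)>0$ such that for every $0<\gamma<1/4$, with probability $1-e^{-\Omega(n)}$, the form $p_Z$ belongs to $E_{n,d}(C_d\tau)$, is convex, and satisfies
\[
\xc_\eps(p_Z)>\exp(n^\gamma).
\]
\end{theorem}

Theorem~\ref{thm:main} follows. For $d=2$, the unit ball is an ellipsoid and has a lift of size $n+1$. For $d=4$ we use Theorem~\ref{thm:quartic}, and for $d\ge6$ we use Theorem~\ref{thm:sextic} with $\tau=\eta/C_d$. Two remarks precede the proofs.

\begin{remark}{\bf Comparison with the gap for sos-convexity.}
In the classification of~\cite{AP}, the gap opens at degree four. Blekherman's volume argument~\cite{Blek} applies to $E_{n,4}(\eta)$ for every fixed $\eta$, so Theorem~\ref{thm:quartic} covers forms that are not sos. For nearly Euclidean forms, the sos certificate thus fails one even degree earlier than semidefinite programming does.
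\end{remark}

\begin{remark}{\bf Where the degree enters.}
The upper bound uses the fact that a quartic is a quadratic function of $xx^T$. The lower bound uses the degree only through~\eqref{eq:jets}, with $k=d-1$. That condition says that the derivatives of order at most two of a binary form of degree $k$ can be prescribed independently at two points of the projective line. This takes six coefficients, so it holds exactly when $k\ge5$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:quartic}: the case where small lifts exist}

The construction repeatedly intersects an approximation with a dilate of its own polar with respect to $\ip{\cdot}{\cdot}_p$. Each step doubles the size and takes the square root of the approximation factor. It is reminiscent of Asplund's averaging of norms~\cite{Asp}, except that the pairing is indefinite.

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
\textbf{(a)} Let $\Sigma\succeq0$ and $z\in\R^n$. For every real $s$, the matrix $\Sigma-szz^T$ has at most one negative eigenvalue. So~\eqref{eq:H} and convexity give
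\begin{equation}\label{eq:CS}
0\le\ip{\Sigma}{zz^T}_p\le\sqrt{\ip{\Sigma}{\Sigma}_p\;p(z)} .
\end{equation}
Call a set $\mathcal S$ of psd matrices \emph{$K$-accurate} if, for all $z\in B_p$,
\[
zz^T\in\mathcal S\qquad\text{and}\qquad\ip{\Sigma}{zz^T}_p\le K\ \text{ for all }\Sigma\in\mathcal S .
\]
Suppose that $\mathcal S$ is $K$-accurate and has a lift of size $r$. Define
\[
\mathcal S'=\{\Sigma\in\mathcal S:\ \ip{\Sigma}{\Sigma'}_p\le K\text{ for all }\Sigma'\in\mathcal S\}.
\]
The new constraint says that the affine function $K-\ip{\Sigma}{\cdot}_p$ belongs to $\mathcal S^*$. By Lemma~\ref{lem:dual}, $\mathcal S'$ has a lift of size $2r+1$. It contains $zz^T$ for every $z\in B_p$, because $\mathcal S$ is $K$-accurate. Taking $\Sigma'=\Sigma$ shows that $\ip{\Sigma}{\Sigma}_p\le K$ on $\mathcal S'$. By~\eqref{eq:CS}, the set $\mathcal S'$ is $\sqrt K$-accurate.

Suppose that $B_p$ lies between the centered Euclidean balls of radii $R_-$ and $R_+$. For a unit vector $u$ and $z\in B_p$, inequality~\eqref{eq:CS} gives $\ip{uu^T}{zz^T}_p\le R_-^{-2}$. Hence
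\[
\mathcal S_0=\{\Sigma\succeq0:\ \tr\Sigma\le R_+^2\}
\]
is $K_0$-accurate for $K_0=(R_+/R_-)^2$. It has a lift of size $n+1$. After $j$ steps we have a $K_j$-accurate set $\mathcal S_j$, where $K_j=K_0^{2^{-j}}$, with a lift of size at most $2^j(n+2)$. Put
\[
S=\{x:\ xx^T\preceq\Sigma\text{ for some }\Sigma\in\mathcal S_j\}.
\]
By a Schur complement, $S$ has a lift of size $2^j(n+2)+n+1$, and clearly $B_p\subseteq S$. If $x=\lambda z\in S$ with $p(z)=1$, then the first inequality in~\eqref{eq:CS} gives
\[
\lambda^2=\ip{xx^T}{zz^T}_p\le\ip{\Sigma}{zz^T}_p\le K_j .
\]
Since $2\log(1+\eps)\ge\eps$, we have $S\subseteq(1+\eps)B_p$ once $2^j\ge\eps^{-1}\log K_0$. Therefore
\begin{equation}\label{eq:size}
\xc_\eps(p)\le(n+2)\max\{1,\,2\eps^{-1}\log K_0\}+n+1 .
\end{equation}
By John's theorem, a linear change of variables makes $K_0\le n$. This proves (a).

\textbf{(b)} Write $p=|x|^4+q$. Suppose that $A$ has at most one negative eigenvalue. Call it $-a$, with $a=0$ if there is none, and let $s$ be the sum of the positive eigenvalues. Then
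\[
\ip{A}{A}_{|x|^4}=\frac{(\tr A)^2+2\tr A^2}{3}\ge\frac{(s-a)^2+2a^2}{3}=\frac{(s+a)^2+2(s-2a)^2}{9}.
\]
Diagonalizing $A$ and using~\eqref{eq:banach} gives $|\ip{A}{A}_q|\le(s+a)^2/9$. So~\eqref{eq:H} holds. We may take $K_0=\sqrt{10/8}$ in~\eqref{eq:size}, which yields the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sextic}: the cases where small lifts do not exist}

We evaluate $g_\nabla$ on the graph of a small multiple of $\varphi$. Under the measure of Section~\ref{sec:plant}, its mean is negative. Theorem~\ref{thm:lift} then excludes a small factorization.

\subsubsection{A negative expectation}

Put $\ell=\lfloor n/2\rfloor$ and $k=d-1\ge5$. Write $z=(w,v)$ with $w,v\in\R^\ell$; if $n$ is odd, the last coordinate is set to zero. Let $Z_i$ be the slice of $Z$ whose first index is $\ell+i$ and whose other indices lie in $\{1,\dots,\ell\}$. With $\varphi$ as in~\eqref{eq:phi},
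\begin{equation}\label{eq:split}
p_Z(z)=|z|^d+\tau\sqrt{\ell/n}\,\ip{v}{\varphi(w)}+p_{\rm rest}(z),
\end{equation}
where $p_{\rm rest}$ is linear in the remaining coordinates of $Z$.

Let $0<\kappa<1$ and $0<\eps_1<1/10$ be constants to be chosen. Put
\[
w=x/\sqrt\ell,\qquad w'=y/\sqrt\ell,\qquad z=(w,-\kappa\varphi(w)),\qquad z'=(w',-\kappa\varphi(w')),
\]
and define
\[
M(Z,x,y)=g_\nabla(z,z')+\big((1+\eps_1)^d-1\big)p_Z(z'),
\]
where $g_\nabla$ is formed from $p_Z$. This is a polynomial of bounded degree with polynomially bounded coefficients. Let $\nu$ be the measure of Section~\ref{sec:plant} with $\rho=1-\kappa^2$.

\begin{lemma}\label{lem:neg}
There are $\kappa,\eps_1$ and $0<t\le1$, depending only on $d$ and $\tau$, such that $\limsup_{n\to\infty}\E_\nu T_tM<0$.
\end{lemma}

\begin{proof}
We first record uniform bounds. Let $\omega=1+n^{-1/2}\|Z\|_{\rm inj}+|w|+|w'|$. Under $\nu$, the tensor $Z$ can be coupled with a standard Gaussian tensor so that the two differ only in $\ell$ copies of $J_x+J_y$. Given $x$ and $y$, the difference is a Gaussian vector of dimension $6\ell$ with bounded covariance. Thus every moment of $\omega$ under $\nu$ is bounded in $n$.

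The function $M$ is a sum of boundedly many nested contractions of $w$, $w'$ and blocks of $n^{-1/2}Z$. Each of them is $O(\omega^C)$ for a constant $C$. By multilinearity, its values at two points differ by at most
\[
O\big((\omega+\tilde\omega)^C\big)\,\big(n^{-1/2}\|Z-\tilde Z\|_{\rm inj}+|w-\tilde w|+|w'-\tilde w'|\big).
\]
If the second point is a noisy copy of the first, the last factor has $L^2$ norm $O(\sqrt t)$. Hence
\begin{equation}\label{eq:cont}
\E_\nu T_tM=\E_\nu\,g_\nabla(z,z')+O(\eps_1+\sqrt t),
\end{equation}
with a constant that depends on $d,\tau,\kappa$ but not on $n$. The same moment bounds let us pass from limits in probability to limits of expectations.

Under $\nu$, we have $|w|,|w'|\to1$ and $\ip{w}{w'}\to\rho$ in probability. In particular, the angle condition in the definition of $\nu$ holds with probability tending to one. The numbers $\varphi_i(w)$ and $\nabla\varphi_i(w)^Tw'$ depend only on the projection of $Z_i$ onto $J_x$, so they have the same joint law as for a standard tensor. The number $\varphi_i(w')$ depends only on the independent projection onto $J_y$. By the law of large numbers,
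\[
|\varphi(w)|\to1,\qquad|\varphi(w')|\to1,\qquad\ip{\varphi(w)}{\varphi(w')}\to0,\qquad\ip{\varphi(w)}{D\varphi(w)w'}\to k\rho .
\]

A form $f$ of degree $d$ contributes $f(z')+kf(z)-\nabla f(z)^Tz'$ to $g_\nabla$. We treat the three terms of~\eqref{eq:split} in turn. For $f=|z|^d$, we have $|z|^2,|z'|^2\to1+\kappa^2$ and $\ip{z}{z'}\to\rho$, so the limit is
\[
d(1+\kappa^2)^{d/2-1}(1+\kappa^2-\rho)=2d\kappa^2(1+\kappa^2)^{d/2-1}.
\]
For $f=\ip{v}{\varphi(w)}$, the limit is $-\kappa-k\kappa+k\kappa\rho\le-\kappa$. The contribution of $p_{\rm rest}$ has mean zero, because its coefficients are centered and independent of $(z,z')$. Consequently,
\[
\limsup_{n\to\infty}\E_\nu\,g_\nabla(z,z')\le2d\kappa^2(1+\kappa^2)^{d/2-1}-\frac{\tau\kappa}{\sqrt2}.
\]
We fix $\kappa$ small enough to make the right side negative, and then choose $\eps_1$ and $t$ small in~\eqref{eq:cont}.
\end{proof}

\subsubsection{From a negative expectation to almost all forms}

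\begin{proof}[Proof of Theorem~\ref{thm:sextic}]
Take the constants of Lemma~\ref{lem:neg}, and put $\eps=\eps_1/3$. Call $Z$ \emph{regular} if $\|Z\|_{\rm inj}\le C_d\sqrt n$. By~\eqref{eq:inj}, this has probability at least $1-e^{-n}$. For regular $Z$, the form $p_Z$ lies in $E_{n,d}(C_d\tau)$. It is therefore convex, and at least $4/5$ on the sphere.

Let $\mathcal E$ be the semialgebraic set of regular $Z$ with $\xc_\eps(p_Z)\le\exp(n^\gamma)$. It suffices to prove that $\Pr(\mathcal E)<e^{-\eps^2n/8}$ for large $n$. Suppose that this fails for infinitely many $n$, and restrict attention to those $n$.

By~\eqref{eq:conc}, with probability $1-e^{-\Omega(n)}$ a Gaussian tensor $Z$ is regular and lies within distance $\eps\sqrt n$ of some $Z'\in\mathcal E$. For such a pair, $|p_Z-p_{Z'}|\le\tau\eps$ on the sphere, and so $1-2\eps\le p_Z/p_{Z'}\le1+2\eps$. We have
\[
(1+\eps)\Big(\frac{1+2\eps}{1-2\eps}\Big)^{1/d}\le1+3\eps .
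\]
A dilate of the approximation to $B_{p_{Z'}}$ therefore shows that $\xc_{\eps_1}(p_Z)\le\exp(n^\gamma)$.

Fix $\gamma<\gamma'<1/4$. By Lemma~\ref{lem:slack}, for these $Z$ and large $n$, the function $M(Z,\cdot,\cdot)$ has psd rank at most $\exp(n^\gamma)+d\le\exp(\ell^{\gamma'})$. Lemma~\ref{lem:tame} and Theorem~\ref{thm:lift} now give $\E_\nu T_tM\ge-o(1)$. This contradicts Lemma~\ref{lem:neg}.
\end{proof}

The bound applies in particular to exact lifts of $B_{p_Z}$ and of the epigraph of $p_Z$. It also limits what can be gained by raising the degree.

\begin{corollary}\label{cor:sos}
In the setting of Theorem~\ref{thm:sextic}, the following holds with probability $1-e^{-\Omega(n)}$. Every sos-convex polynomial $q$ with $B_{p_Z}\subseteq\{q\le1\}\subseteq(1+\eps)B_{p_Z}$ has degree at least $n^\gamma$.
\end{corollary}

\begin{proof}
If $q$ has degree $D$, then $\{q\le1\}$ has a lift of size at most $(n+1)^D$ by~\cite{HN}. Apply Theorem~\ref{thm:sextic} with an exponent strictly between $\gamma$ and $1/4$.
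\end{proof}

\section{Concluding remarks and an open problem}\label{sec:concl}

Nearly Euclidean convex forms fall into three classes. In degree two they are sos-convex. In degree four they need not be sos-convex, but they have semidefinite approximations of linear size. From degree six on, a random one has no semidefinite approximation of polynomial size and small constant error. This happens although $\tau$ can be any small constant, so that the Hessian differs from that of $|x|^d$ by an arbitrarily small relative amount.

We do not expect the exponent $1/4$ to be optimal. It comes from two applications of Lemma~\ref{lem:smooth}, each of which squares the degree. Polyhedral approximation gives the upper bound $\exp(O_\eps(n))$.

The main problem left open is whether \emph{$\xc_\eps(p)$ is polynomially bounded, for every fixed $\eps>0$, over all convex positive definite quartic forms}. Convexity alone does not imply~\eqref{eq:H}. For example, the form $x_0^4+6x_0^2|x|^2+|x|^4$ on $\R\times\R^n$ is convex, but for $n\ge2$ it violates~\eqref{eq:H} at $A=\operatorname{diag}(-1,1/n,\dots,1/n)$. By Theorem~\ref{thm:quartic}, a negative answer would require forms that stay away from $|x|^4$ in every system of coordinates.

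\appendix

\section{Proof of Lemma~\ref{lem:approx}}

The lemma is dual to the decay of $T_t$ on functions with no components of low degree. The argument is the one used for such estimates on the discrete cube in~\cite{MN}.

By Stein's interpolation theorem for symmetric Markov semigroups~\cite[Ch.~III]{Stein}, the operator $T_z$ is a contraction on complex $L^q$ for complex times $z$ with $|\arg z|<\frac\pi2(1-|2/q-1|)$. For $q=8$ this is the sector $|\arg z|<\pi/8$. The set
\[
\Omega=\{0\}\cup\{e^{-z}:\ |\arg z|<\pi/8\}
\]
is open and connected. It contains $e^{-t}$, and it contains a disc $|\zeta|\le2a$ for an absolute constant $a>0$.

Polynomials are dense in $L^8$, so we may assume that $f$ is a polynomial with $\|f\|_8=1$. Let $f_j$ be its Hermite component of degree $j$. By the Hahn--Banach theorem, it suffices to bound $\E[g\,T_tf]$ for $g$ of norm one in $L^{8/7}$ that is orthogonal to all polynomials of degree less than $D$.

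The polynomial $F(\zeta)=\sum_j\zeta^j\,\E[gf_j]$ is bounded by one on $\Omega$ and vanishes to order $D$ at the origin. By the Schwarz lemma, $|F|\le2^{-D}$ on $|\zeta|\le a$. Apply the three circles theorem along a fixed chain of discs in $\Omega$ from $0$ to $e^{-t}$. It gives
\[
|\E[g\,T_tf]|=|F(e^{-t})|\le e^{-\beta D},
\]
where $\beta>0$ depends only on $t$. \qed

\end{document}
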